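# The Limits of a Gaussian Description of Feature Learning at Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several theories of feature learning keep the pre-activations of a trained network Gaussian and let their covariances adapt to the data. The equations of state of Seroussi, Naveh and Ringel are the model example. We prove that, at every fixed depth, such a description suffers a curse of dimensionality in the number of features of the target, while the network it describes does not. For a committee machine with $d$ hidden units in dimension $d$, every solution of the equations of state has test error at least $1/\mathrm{polylog}(n)$, up to $n=\exp(d^c)$ samples. The exact equilibrium, with the same hyperparameters, reaches error $\varepsilon$ from $\mathrm{poly}(d/\varepsilon)$ samples, uniformly in large widths. For a sum of $k$ ridge functions of high frequency $T$, the equations of state need $T^{\Omega(k)}$ samples, and $\mathrm{poly}(d)\,T^{O(k)}$ suffice. The lower bounds hold for covariances chosen with knowledge of the target, and extend to non-centered Gaussians and to mixtures with few components.

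## 1 Introduction

An infinitely wide network in the standard scaling is a Gaussian process (GP) with a fixed kernel. Fixed kernels cannot match the ability of networks to learn features [5–7]. Seroussi, Naveh and Ringel [1] proposed an economical repair: the pre-activations remain Gaussian, and their covariances solve data-dependent *equations of state* (EoS). Related ideas underlie deep kernel machines [2], Gaussian rainbow networks [3] and recursive feature machines [4].

The first question left open in [1] is the scope of this description. Lower bounds for fixed kernels do not answer it. An adapted covariance can isolate relevant directions, and each further layer builds a new kernel on nonlinear features of the previous one. A few such layers might therefore reproduce whatever a network learns. We show that they do not.

1. **Depth does not remove the restriction.** We define a class of predictors built from Gaussian layers with arbitrary means and covariances. At fixed depth, its members need exponentially large size to approximate some networks with one hidden layer (Theorem 1).

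2. **Every solution of the EoS is in this class.** Solutions exist, and their coefficients are polynomially bounded, uniformly in the width (Theorem 2). The lower bounds thus become bounds on sample size.

3. **The network itself has no such restriction.** Its equilibrium learns the same targets from polynomially many samples. The EoS learn them when the number of features is small (Theorem 3).

Learned metrics are known to help on targets with few relevant directions [8], and lower bounds against shallow adaptive kernels appear in [9]. Non-Gaussian neurons have been found by statistical-mechanics calculations and experiments [10–13]. Rubin, Davidovich and Ringel [14] compare Gaussian feature learning with specialization through heuristic scaling arguments. These works do not rule out a different Gaussian description, possibly deeper, with equally good predictions. To our knowledge, Theorem 1 is the first result that does.

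On the positive side, Vaintrob and Hänni [15] proved width-robust learnability for mean-field Bayesian networks on the Boolean cube. Theorem 3(a) is a version of their result for our setting. We prove it in full, using their ideas of cloning and of separating active from lazy directions.

### 1.1 Problem Statement

Inputs are $x\sim\mathcal N(0,I_d)$. The training set consists of $n$ inputs $x_\mu$, the rows of $X$, with labels $y_\mu=y(x_\mu)$. The network is

$$h^{(1)}=W^{(1)}x,\qquad h^{(l)}=W^{(l)}\operatorname{erf}(h^{(l-1)}),\qquad f=w^{(L)}\cdot\operatorname{erf}(h^{(L-1)}).$$

The widths are $N_0=d,N_1,\dots,N_{L-1},N_L=1$. A constant coordinate may be appended to $x$ to supply biases, and then $N_0=d+1$. Under the prior $\pi_0$, weights in layer $l$ are independent $\mathcal N(0,\sigma_l^2/N_{l-1})$. Langevin training has the equilibrium

$$d\pi\propto\exp\Big(-\frac1{2\sigma^2}\sum_\mu(f(x_\mu)-y_\mu)^2\Big)\,d\pi_0 .$$

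Let $G(K)_{\mu\nu}=\mathbb E\operatorname{erf}(h_\mu)\operatorname{erf}(h_\nu)$ for $h\sim\mathcal N(0,K)$. The unknowns of the EoS [1, Supplement 1.4] are positive definite matrices $\Sigma,K^{(2)},\dots,K^{(L-1)}$. Put $K^{(1)}=X\Sigma X^{\mathsf T}$, $Q^{(l+1)}=\sigma_{l+1}^2G(K^{(l)})$ and $\boldsymbol\delta=(Q^{(L)}+\sigma^2I)^{-1}\boldsymbol y$. For $2\le l<L$ the equations read

$$\Sigma^{-1}=\frac{N_0}{\sigma_1^2}I+X^{\mathsf T}M^{(1)}X,\qquad [K^{(l)}]^{-1}=[Q^{(l)}]^{-1}+M^{(l)},\tag{1}$$

where

$$M^{(l)}=\frac{N_{l+1}\sigma_{l+1}^2}{N_l}\nabla_K\operatorname{Tr}[A^{(l+1)}G(K)]\Big|_{K=K^{(l)}},$$

$$A^{(l)}=[Q^{(l)}]^{-1}(Q^{(l)}-K^{(l)})[Q^{(l)}]^{-1},\qquad A^{(L)}=(Q^{(L)}+\sigma^2I)^{-1}-\boldsymbol\delta\boldsymbol\delta^{\mathsf T}.$$

They are the stationarity conditions of the free energy

$$\mathcal F=N_1D_{\rm KL}\Big(\Sigma\,\Big\|\,\tfrac{\sigma_1^2}{N_0}I\Big)+\sum_{l=2}^{L-1}N_lD_{\rm KL}(K^{(l)}\|Q^{(l)})+\tfrac12\boldsymbol y^{\mathsf T}\boldsymbol\delta+\tfrac12\log\det(I+Q^{(L)}/\sigma^2).$$

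The prescription of [1] for test points gives the following extension (Supplement S1). With $q^{(l)}(x)=(Q^{(l)}(x,x_\mu))_\mu$ and $K^{(1)}(x,x')=x^{\mathsf T}\Sigma x'$, the kernels and the prediction $F$ are

$$K^{(l)}(x,x')=Q^{(l)}(x,x')-q^{(l)}(x)^{\mathsf T}A^{(l)}q^{(l)}(x'),\qquad F(x)=q^{(L)}(x)^{\mathsf T}\boldsymbol\delta.\tag{2}$$

We use two teachers, built on orthonormal vectors $w_1,\dots,w_k\in\mathbb R^d$:

$$y_{\rm com}(x)=\frac1{\sqrt k}\sum_{i=1}^k\operatorname{sign}(w_i\cdot x),\qquad y_{\rm sin}(x)=\sqrt{\frac2k}\sum_{i=1}^k\sin(T\,w_i\cdot x),\quad T\ge1 .$$

Both have second moment at most $1$. The test error of $F$ is $\mathbb E_x(F-y)^2$. Throughout, $C,c$ are absolute positive constants and $C_L,c_L$ depend only on $L$. Their values may change from line to line.

## 2 Results

### 2.1 A Lower Bound for Gaussian Layers

The following definition keeps the form of (2) and discards the equations that select the covariances.

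**Definition.** A *Gaussian machine* of depth $\ell$, multiplicity $p$ and size $B\ge\max(d,10)$ has $\ell$ layers, each made of $p$ populations.

A population assigns to each $x$ a possibly degenerate Gaussian vector $(h_0,h_1,\dots,h_n)$, with $n\le B$. The law of $(h_1,\dots,h_n)$ does not depend on $x$. The outputs of the population are

$$Q_\mu(x)=\mathbb E\,\Psi_\mu(h_0+\xi/B,\;h_\mu+\xi'/B),\qquad 0\le\mu\le n.$$

Here $\xi,\xi'$ are independent standard normals, and the $\Psi_\mu$ are arbitrary Borel functions with $|\Psi_\mu|\le1$.

Every mean and covariance in a layer is a polynomial of degree at most two in $x$ and the outputs of earlier layers. The prediction $F(x)$ is such a polynomial in $x$ and all the outputs. In each polynomial, the absolute values of the coefficients sum to at most $B$.

Think of $h_0$ as a pre-activation at the test point, and of $h_\mu$ as the same pre-activation at $x_\mu$. Any bounded activation is allowed, once smoothed at the tiny scale $1/B$. Multiplicity $p$ covers mixtures of $p$ Gaussians, and also convolutional layers with $p$ positions and no pooling.

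**Theorem 1.** *Let $F$ be a Gaussian machine of depth $\ell$, multiplicity $p$ and size $B$.*

*(a) Put $\Lambda=\ell p\log B$. If $k\ge\Lambda^{C\ell}$, then*
$$\mathbb E(F-y_{\rm com})^2\ge\Lambda^{-C\ell}.$$

*(b) Let $0<\varepsilon<1$ and $k\ge C\ell p/\varepsilon$. If $T\ge(k\log B)^{C\ell}B^{C\ell^2p/(\varepsilon k)}$, then*
$$\mathbb E(F-y_{\rm sin})^2\ge1-\varepsilon .$$

By (a), a machine with $p=1$ and size $\mathrm{poly}(k)$ needs depth $\Omega(\log k/\log\log k)$ to reach error below $1/k$ on a teacher with one hidden layer.

Part (b) also settles how many mixture components are needed. Take fixed depth, $k=d$ and $T=d^{C_\ell}$. Polynomial size then requires $p=\Omega(k)$. Conversely, $p=k$ suffices at depth one, with $h_0=w_i\cdot x$ in population $i$.

### 2.2 Consequences for the Equations of State

Let $H\ge10$ be an upper bound for

$$n,\quad N_0,\quad|x_\mu|,\quad|y_\mu|,\quad\sigma_l^2\ (l<L),\quad\frac{N_{l+1}}{N_l}\ (l\ge1),\quad\frac{\sigma_L^2}{\sigma^2},\quad\frac1{N_{L-1}\sigma^2}.$$

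The hidden widths need not be bounded. When the listed hyperparameters are polynomial in $n$ and $d$, so is $H$, with high probability.

**Theorem 2.** *Suppose the $x_\mu$ are nonzero and $x_\mu\ne\pm x_\nu$ for $\mu\neq\nu$. Then $\mathcal F$ has a minimizer, so the EoS have a solution. The predictor of every solution is a Gaussian machine of depth $L-1$, multiplicity $1$ and size $H^{C3^L}$. Consequently, for every solution:*

*(a) the test error on $y_{\rm com}$ is at least $(\log H)^{-C_L}$ whenever $k\ge(\log H)^{C_L}$;*

*(b) if $k\ge C_L$ and $T\ge k^{C_L}$, the test error on $y_{\rm sin}$ is at least $1/2$ whenever $H\le T^{c_Lk}$.*

### 2.3 Comparison with the Exact Equilibrium

Take first-layer biases, equal widths $N$, and the mean-field scaling

$$\sigma_l=1\ \ (l<L),\qquad\sigma_L^2=\frac1N,\qquad\sigma^2=\frac n{N\Theta}.\tag{3}$$

Here $\Theta$ is an inverse temperature. In this scaling $H$ does not depend on $N$.

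**Theorem 3.** *Let $0<\varepsilon<1/2$. Let $y$ be either teacher, with $T=1$ for $y_{\rm com}$.*

*(a) For any $L\ge2$, if $\Theta\ge(dT/\varepsilon)^{C_L}$ and $n,N\ge\Theta^{C_L}$, the mean of $f$ under $\pi$ has expected test error at most $\varepsilon$.*

*(b) For $L=2$, if $\Theta\ge d^C(kT/\varepsilon)^{Ck}$ and $n,N\ge\Theta^C$, the predictor of any minimizer of $\mathcal F$ has expected test error at most $\varepsilon$.*

For example, take the committee machine with $k=d$, and suitable $n,\Theta$ polynomial in $d$. The network has test error at most $1/d$. Every solution of its EoS predicts an error of at least $(\log d)^{-C_L}$. The gap persists as $N\to\infty$, so it is not a finite-width correction.

For the second teacher, take $k\ge C_L$, $T\ge k^{C_L}$ and target error $1/4$. The exact equilibrium needs $\mathrm{poly}(d,T)$ samples. The EoS with one hidden layer succeed with $\mathrm{poly}(d)\,T^{O(k)}$ samples, and no fixed depth improves the exponent beyond $\Omega(k)$.

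### 2.4 The Mechanism: Slow Curves

Theorem 1 follows from a structural property that does not refer to any target.

**Theorem 4.** *Let $F$ be a Gaussian machine. Let $r\ge2$ be an integer, $m=\ell p(r+3)+1$ and $0<\varepsilon<1/2$, with $m,1/\varepsilon\le B$. Put*

$$\eta=\Big(\frac{\varepsilon}{m\,B^{1/r}\log B}\Big)^{C\ell}.$$

*Let $Z$ be a $d\times2m$ standard Gaussian matrix. On an event $\mathcal E$ of probability at least $1-\varepsilon$, there is a random curve $\gamma:[0,\frac12]\to S^{2m-1}$ with $|\gamma'|,|\gamma''|\le16$ and $|\gamma'(0)|\ge\eta$. The inputs $x(t)=Z\gamma(t)$ satisfy:*

*(i) $\mathbb P(\mathcal E,\ x(t)\in E)\le e^\varepsilon\,\mathbb P(x\in E)$ for every $t$ and every Borel set $E$;*

*(ii) $|F(x(t))-F(x(0))|\le t\,(1+|F(x(0))|)$ for every $t$.*

Thus $F$ varies slowly along a gently bending curve through a typical input. Both teachers vary much faster along every such curve.

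The reason is that a few random projections determine all the relevant $2\times2$ covariances of a Gaussian layer, up to a controlled factor. We restrict the input to a level set of these projections. There the layer stays away from its singularities and is analytic. Each population costs only $r+3$ dimensions, so we can repeat the step at the next layer.

## 3 Discussion

Adapting Gaussian covariances removes the curse of dimensionality in the input dimension, but leaves a curse in the number of features. A network can assign different neurons to different features. A Gaussian layer treats all its features through one metric, and stacking a fixed number of such layers does not compensate.

This is consistent with the teacher–student experiments of [1], whose teachers have one neuron or filter per layer. Our results also leave room for the EoS to be accurate at small sample sizes. They show that large width, large dimension and mean-field scaling together do not justify the Gaussian approximation. Theories that keep the full single-neuron law [12] are not subject to our bound.

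Several questions remain. Theorem 3(a) concerns equilibrium, and says nothing about the time needed to reach it. Theorem 3(b) is proved only for one hidden layer. We have not optimized the dependence on depth, and we do not address uniqueness of solutions of the EoS.

## 4 Methods

We prove Theorem 4 and then Theorem 1. The projections are those of Johnson and Lindenstrauss [16]. Lemma 1 is an analytic counterpart of the strong anticoncentration of polynomials [17]. Section 4.4 uses hyperplane tessellations, as in [18]. We use standard facts on plurisubharmonic functions from [19], and on concentration and empirical processes from [20, 21].

### 4.1 Random Charts

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^m$, with uniform probability measure $|\cdot|$. Let

$$\Omega=\{\theta\in(\mathbb C/2\pi\mathbb Z)^m:|\operatorname{Im}\theta|_\infty<1\},$$

and define $\Omega'$ in the same way with $1/2$ in place of $1$. A *chart* is a holomorphic map $\chi:\Omega\to\Omega$ with $\chi(\mathbb T)\subset\mathbb T$.

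Our charts are random, and their construction may abort. A random chart is *$(R,\eta,\epsilon)$-regular* if, for an independent uniform $\theta\in\mathbb T$:

- **(R1)** $\mathbb P(\chi\text{ is defined},\ \chi(\theta)\in E)\le e^\epsilon|E|$ for all Borel sets $E$.
- **(R2)** With probability at least $1-\epsilon$, $\chi$ is defined and at most $R$ singular values of $D\chi(\theta)$ are below $\eta$.

Regular charts compose. Suppose $\chi_1,\dots,\chi_j$ are drawn in turn, $\chi_i$ is $(R_i,\eta_i,\epsilon)$-regular given its predecessors, and $j\epsilon\le1$. Then $\chi_1\circ\dots\circ\chi_j$ is $(\sum R_i,\prod\eta_i,3j\epsilon)$-regular. Indeed, the factors in (R1) multiply. By (R1) for the later charts, each failure in (R2) has probability at most $e^{j\epsilon}\epsilon$. Finally, the codimensions of the expanding subspaces add. Aborting on a further event only adds its probability to $\epsilon$.

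The simplest example is the *zoom* $\theta'\mapsto\theta+\eta\sin\theta'$, with $\theta$ uniform, $\eta\le1/2$, and the sine taken coordinatewise. It is $(0,\eta\epsilon/m,\epsilon)$-regular, because $\mathbb P(|\cos\theta'_j|<\epsilon/m)\le\epsilon/m$. Its image lies within distance $2\eta$ of $\theta$ in the maximum norm. Below, $0<\epsilon<1/2$.

**Lemma 1.** *Let $\Phi$ be a random holomorphic map from $\Omega'$ to a finite-dimensional normed space, with $\|\Phi\|\le b$. Let $\theta\in\mathbb T$ be uniform and independent of $\Phi$. Suppose $\mathbb E\log(b/\|\Phi(\theta)\|)\le D$, where $D\ge1$. Put $\rho=\epsilon^2/(16mD^2)$. With probability at least $1-\epsilon$,*

$$\|\Phi(\theta+w)-\Phi(\theta)\|\le4\|\Phi(\theta)\|\,|w|_\infty/\rho\qquad\text{for all }w\in\mathbb C^m,\ |w|_\infty\le\rho .$$

*Proof.* The function $v=\log(\|\Phi\|/b)$ is plurisubharmonic and nonpositive. Its average $\bar v(w)=\mathbb E\,v(\theta+w)$ is plurisubharmonic and independent of $\operatorname{Re}w$, hence convex in $\operatorname{Im}w$. With $s=\epsilon/(4D)$, this gives $\bar v(w)\le(1-2s)\bar v(0)$ for $|w|_\infty<s$.

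Let $|w|_\infty\le\rho=s^2/m$. The polydisc of radius $s$ around $\theta+w$ contains the polydisc of radius $s-\rho$ around $\theta$. Their volume ratio is $(1-\rho/s)^{2m}\ge1-2s$. The sub-mean inequality and $v\le0$ give

$$\mathbb E\sup_{|w|_\infty\le\rho}v(\theta+w)\le(1-2s)^2\bar v(0)\le\bar v(0)+\epsilon .$$

By Markov's inequality, $\sup_w\|\Phi(\theta+w)\|\le e\|\Phi(\theta)\|$ with probability at least $1-\epsilon$. The Schwarz lemma finishes the proof. ∎

The next lemma holds $R$ functions fixed. The loss of scale is only polylogarithmic in their size.

**Lemma 2.** *Let $s:\Omega\to\mathbb C^R$ be holomorphic and real on $\mathbb T$, with $|s|_\infty\le b$ and $1\le R<m\le b$. There is an $(R,(\epsilon/(m\log b))^C,2\epsilon)$-regular chart $\chi$ such that*

$$|s\circ\chi-s(\chi(0))|_\infty\le1/b\quad\text{on }\Omega .$$

*When the chart is defined, $\chi(0)$ equals a point drawn uniformly from $\mathbb T$.*

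*Proof.* *Step 1: removing degeneracy.* Draw $\lambda$ uniformly from $[0,1/(4b)]$ and put $\tilde s=s+\lambda(\sin\theta_1,\dots,\sin\theta_R)$. Let $J=D\tilde s$, and let $\omega$ be the wedge product of its rows. Cauchy's estimate gives $|\omega|\le(3b\sqrt m)^R$ on $\Omega'$.

The first $R\times R$ minor of $J$ is a polynomial in $\lambda$ of degree $R$, with leading coefficient $\prod_{j\le R}\cos\theta_j$. For every complex $z$ we have $\mathbb E\log|\lambda-z|\ge-\log(8eb)$. Also $\mathbb E\log|\cos\theta_j|=-\log2$. Hence $\mathbb E\log|\omega(\theta)|\ge-R\log(16eb)$.

Lemma 1 therefore applies to $\omega$ with $D=Cm\log b$. Draw $\theta$, and abort unless $\omega(\theta)\neq0$ and the conclusion of that lemma holds.

*Step 2: a flow along level sets.* On the polydisc of radius $\rho/40$ around $\theta$, we have $|\omega-\omega(\theta)|\le|\omega(\theta)|/10$. Since $\omega(\theta)$ is real, the bilinear square $\omega\cdot\omega=\det JJ^{\mathsf T}$ has modulus at least $0.79|\omega(\theta)|^2$ there. Thus

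$$\Pi=I-J^{\mathsf T}(JJ^{\mathsf T})^{-1}J$$

is holomorphic on this polydisc, and $J\Pi=0$. The Cauchy–Binet formula gives

$$t'\cdot\Pi t=\frac{(\omega\wedge t')\cdot(\omega\wedge t)}{\omega\cdot\omega},$$

so $\|\Pi\|\le2$. At real points, $\Pi$ is an orthogonal projection of corank $R$.

For $t\in\mathbb C^m$ with $|t|\le\rho/200$, let $\Gamma_t(\theta)$ be the time-one solution of $\dot w=\Pi(w)t$ with $w(0)=\theta$. The orbit stays within $\rho/100$ of $\theta$, depends holomorphically on $t$, and preserves $\tilde s$. For $|t|\le\rho/400$, Cauchy's estimates give

$$\|D_t\Gamma_t(\theta)-\Pi(\theta)\|\le C|t|/\rho,\qquad|\operatorname{div}(\Pi t)|\le Cm|t|/\rho\ \text{ along the orbit}.\tag{4}$$

*Step 3: the chart.* Put $\eta_0=c\epsilon\rho/m^{3/2}$ and $\chi(\theta')=\Gamma_{\eta_0\sin\theta'}(\theta)$. Since $\tilde s\circ\chi$ is constant, $s\circ\chi$ changes by at most $4\lambda\le1/b$.

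Fix $\lambda$ and a real $t=\eta_0\sin\theta'$. The map $\theta\mapsto\Gamma_t(\theta)$ is the flow of a single smooth vector field on $\{\omega\ne0\}\subset\mathbb T$, so it is injective. By (4) and Liouville's formula, its Jacobian is at least $e^{-\epsilon}$ at every point where we did not abort. This proves (R1).

By (4), $D_t\Gamma_t(\theta)$ expands the range of $\Pi(\theta)$ by at least $1/2$. Moreover $\min_j|\cos\theta'_j|\ge\epsilon/m$ with probability at least $1-\epsilon$. This proves (R2) with threshold $\eta_0\epsilon/(2m)$. ∎

**Lemma 3.** *Let $|\Psi|\le1$, $a_*\in\mathbb R^2$, and let $V_*$ be a positive definite $2\times2$ matrix. The function $(a,V)\mapsto\int\Psi\,d\mathcal N(a,V)$ extends holomorphically, with modulus at most $C$, to complex $a$ and complex symmetric $V$ satisfying*

$$|V_*^{-1/2}(a-a_*)|<1,\qquad\|V_*^{-1/2}(V-V_*)V_*^{-1/2}\|<1/4 .$$

*Proof.* An affine change of variables reduces to $a_*=0$ and $V_*=I$. Then $\|V^{-1}-I\|\le1/3$. The Gaussian density at $z\in\mathbb R^2$ is holomorphic in $(a,V)$ and has modulus at most $Ce^{-|z|^2/4}$. ∎

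### 4.2 Passing Through One Layer

Define

$$e(\theta)=m^{-1/2}(\cos\theta_j,\sin\theta_j)_{j\le m}.$$

This map sends $\mathbb T$ into $S^{2m-1}$ and multiplies lengths by $m^{-1/2}$. It satisfies $|e|<2$ on $\Omega$.

Fix $Z$ with $\|Z\|\le B^2$. A function $g$ on $\mathbb R^d$ is *tame on $\chi$ with bound $b$* if $\theta\mapsto g(Ze(\chi(\theta)))$ extends from $\mathbb T$ to a holomorphic function on $\Omega$ bounded by $b$. Composing $\chi$ on the right with another chart preserves this property.

**Lemma 4.** *Let $p(r+3)<m\le B$ and $1/\epsilon\le B^C$. Suppose the means and covariances of a layer are tame on $\chi_0$ with bound $B^C$. Put $\eta_1=(\epsilon/(mB^{1/r}\log B))^C$. There is a $(p(r+3),\eta_1,C\epsilon)$-regular chart $\chi$ such that, whenever it is defined, all outputs of the layer are tame on $\chi_0\circ\chi$ with bound $C$.*

*Proof.* Regard all quantities as functions on $\Omega$ through $\chi_0$. We describe the construction for one population, and carry it out for all $p$ at once.

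*Step 1: a sketch of the layer.* Put $\delta=1/B$ and

$$\bar h=\mathbb Eh_0,\quad a=\operatorname{Var}h_0,\quad\beta=(\operatorname{Cov}(h_0,h_\mu))_{\mu\ge1},\quad S=\operatorname{Cov}(h_1,\dots,h_n)+\delta^2I.$$

The matrix $S$ is constant. Define

$$u=S^{-1/2}\beta,\qquad u_\mu=S^{1/2}\mathbf e_\mu,\qquad z=a+\delta^2-u\cdot u,$$

where $\mathbf e_\mu$ is a coordinate vector. On $\mathbb T$ we have $z\ge\delta^2$, by the Schur complement inequality.

Let $V_\mu$ be the covariance of the two arguments of $\Psi_\mu$. On $\mathbb T$ it satisfies $V_\mu\succeq\delta^2I$. The matrix $V_0$ depends only on $a$. For $\mu\ge1$,

$$V_\mu=\operatorname{Gram}(u,u_\mu)+\operatorname{diag}(z,0).$$

Draw an $r\times n$ standard Gaussian matrix $W$. Abort if $\|W\|>B^C$, which has probability at most $\epsilon$. Define

$$s=(\bar h,a,z,Wu)\in\mathbb C^{r+3},\qquad\hat V_\mu=\operatorname{Gram}(Wu,Wu_\mu)+\operatorname{diag}(z,0).$$

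The sketch $s$ is holomorphic and bounded by $B^C$, and it determines every $\hat V_\mu$.

Put $\kappa=(mB^{1/r}\log B)^C$. Call a point of $\mathbb T$ *faithful* if

$$\kappa^{-1}V_\mu\preceq\hat V_\mu\preceq\kappa V_\mu$$

there, for all $\mu\ge1$ and all populations.

Each fixed point is faithful with probability at least $1-\epsilon$. To see this, restrict $W$ to a plane containing $u$ and $u_\mu$, which gives an $r\times2$ Gaussian matrix. Each column is at distance $\chi_{r-1}$-distributed from the span of the other. The least singular value is therefore at most $t$ with probability at most $2(\sqrt2t)^{r-1}$. The squared norm is at most $C(r+\log B)$ outside an event of probability $\epsilon/(2pn)$. A union bound over the $pn\le B^2$ planes proves the claim.

*Step 2: freezing the sketch.* Apply Lemma 2 to the $p$ sketches together, with $b$ a large fixed power of $B$. On the resulting chart $\chi_1$, the matrices $\hat V_\mu$ and $V_0$ stay within $\delta^2/8$ of their values at $\chi_1(0)$. The mean $\bar h$ stays within $\delta/2$ of its value there.

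Draw a uniform $\theta'$. Abort unless both $\chi_1(0)$ and $\chi_1(\theta')$ are faithful. By (R1), this abort has probability at most $C\epsilon$. Let $V_\mu^0$ and $V_\mu'$ be the covariances at these two points. Then

$$V_\mu'\preceq\kappa\hat V_\mu'\preceq\kappa(\hat V_\mu^0+\delta^2I)\preceq2\kappa^2V_\mu^0,\qquad\text{and likewise}\quad V_\mu^0\preceq2\kappa^2V_\mu'.\tag{5}$$

*Step 3: extension to complex points.* Apply Lemma 1 to

$$\Phi=\Big(1,\ \big([V_\mu^0]^{-1/2}\,(V_\mu\circ\chi_1)\,[V_\mu^0]^{-1/2}\big)_{\mu\ge1}\Big).$$

The norm is the maximum of the operator norms over all components and populations. Since $1\le\|\Phi\|\le B^C$, we may take $D=C\log B$. Abort unless the conclusion holds at $\theta'$.

By (5), $\|\Phi(\theta')\|\le2\kappa^2$. Using (5) again, for $|w|_\infty\le\rho$,

$$\big\|[V_\mu']^{-1/2}\big(V_\mu(\chi_1(\theta'+w))-V_\mu'\big)[V_\mu']^{-1/2}\big\|\le16\kappa^4|w|_\infty/\rho .$$

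Let $\chi_2$ be the zoom at $\theta'$ with scale $\rho/(200\kappa^4)$. On its image the right side is below $1/4$.

Lemma 3 now applies to every output on $\chi=\chi_1\circ\chi_2$. Its reference mean is the mean at $\chi_1(0)$. Its reference covariance is $V_\mu'$ for $\mu\ge1$, and $V_0^0$ for $\mu=0$. Regularity of $\chi$ follows from the composition rule. ∎

### 4.3 Proof of Theorem 4

Put $\epsilon=c\varepsilon/\ell$. Abort if $\|Z\|>B^2$, which has probability at most $2/B^2\le\varepsilon/5$.

The first layer's means and covariances are tame on the identity chart with bound $B^C$. Apply Lemma 4 to the layers in turn. Its output bound is an absolute constant, so the next layer's means and covariances again have bound $B^C$, with the same $C$. We obtain an $(m-1,\eta_1^\ell,C\ell\epsilon)$-regular chart $\chi$ on which $F$ is tame with bound $B^C$.

Draw $\theta\in\mathbb T$ and $v\in[-1,1]^m$ uniformly and independently. Apply Lemma 1 to $\Phi=(1,F(Ze(\chi(\cdot))))$ with the maximum norm, and set

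$$\gamma(t)=e\big(\chi(\theta+\rho tv/4)\big).$$

The conclusion of Lemma 1 gives (ii). The curve is holomorphic and bounded by $2$ on the unit disc, so Cauchy's estimates bound its derivatives on $[0,\frac12]$.

By (R2), $D\chi(\theta)$ has a singular value at least $\eta_1^\ell$, with high probability. The component of $v$ along the corresponding singular vector is at least $\epsilon/\sqrt m$ in absolute value, with probability at least $1-\epsilon$. This gives $|\gamma'(0)|\ge\eta$.

For each real $t$, the point $\theta+\rho tv/4$ is uniform and independent of $(Z,\chi)$. For a uniform point $\theta$ independent of $Z$, the vector $Ze(\theta)$ is standard Gaussian. Hence (R1), applied conditionally on $Z$, gives (i). The total failure probability is at most $\varepsilon/5+C\ell\epsilon\le\varepsilon$. ∎

### 4.4 Proof of Theorem 1(a)

For a function along the curve, let $\|\cdot\|_\tau$ and $\operatorname{sd}_\tau$ denote its root mean square and standard deviation over $t\in[0,\tau]$. Theorem 4(i) gives

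$$\mathbb E(F-y)^2\ge e^{-\varepsilon}\,\mathbb E\big[1_{\mathcal E}\|F-y\|_\tau^2\big].\tag{6}$$

Write $F_0=F(x(0))$. Theorem 4(ii) and $|F_0|\le\|F_0-y\|_\tau+\|y\|_\tau$ give

$$\|F-y\|_\tau\ge(1-\tau)\operatorname{sd}_\tau(y)-\tau(1+\|y\|_\tau).\tag{7}$$

It remains to bound $\operatorname{sd}_\tau(y)$ from below. The curve depends on $Z$, so the bound must hold for all admissible curves at once. The vectors $\zeta_i=Z^{\mathsf T}w_i$ are independent standard Gaussians in $\mathbb R^{2m}$.

Take $\varepsilon=1/100$ and $r=\lceil\log B\rceil$. For a large constant $C_1$ and a small constant $c_1$, put

$$J=\lceil C_1m\log k\rceil,\qquad\tau=\frac{c_1\eta}{J^2},\qquad\alpha=\frac{\eta\tau}{4J}=\frac{J\tau^2}{4c_1}.$$

Since $k\le B$, we have $m\le C\Lambda$ and $\tau\ge\Lambda^{-C\ell}$. The hypothesis on $k$ therefore ensures $k\ge m\tau^{-4}$. In particular $m,100\le B$, as Theorem 4 requires.

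Write $g(u)=k^{-1/2}\sum_i\operatorname{sign}(\zeta_i\cdot u)$. Let $\Delta(u,u')$ be the fraction of indices whose signs differ at $u$ and $u'$. Each of the following three statements fails with probability at most $0.01$, given the preceding ones.

*First, $|\Delta(u,u')-\angle(u,u')/\pi|\le C\tau^2$ for all $u,u'\neq0$.* The sets of $\zeta$ on which the two signs differ form a class of VC dimension $O(m)$. Their empirical frequencies thus deviate uniformly by at most $C\sqrt{m/k}\le C\tau^2$.

Now condition on the $\zeta_i$ up to sign. This fixes $\Delta$ and leaves $k$ independent random signs.

*Second, $|g(u)-g(u')|^2\le Cm\log k\cdot\Delta(u,u')$ for all $u,u'$.* The hyperplanes produce at most $k^{Cm}$ sign patterns. Apply Hoeffding's inequality to each pair of patterns.

For the third statement, consider progressions $u_j=u+jv$, $0\le j\le J$, with $|u|=1$, $v\perp u$ and $\alpha\le|v|\le1/J$. Fix a $k^{-2}$-net of the pairs $(u,v)$, of size at most $k^{Cm}$.

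*Third, every progression in the net has an increment $|g(u_{j+1})-g(u_j)|\ge\sqrt\alpha/2$.* Almost surely no $u_j$ lies on a hyperplane, and each hyperplane crosses the line at most once. The $J$ increments are therefore independent sums of random signs. Consecutive points subtend an angle at least $\alpha/2$. By the first statement, each increment has variance $4\Delta(u_j,u_{j+1})\ge\alpha/2$. By the Paley–Zygmund inequality, it reaches $\sqrt\alpha/2$ in absolute value with probability at least $1/12$. Finally, $k^{Cm}(11/12)^J\le0.01$ for large $C_1$.

Assume these statements and $\mathcal E$. Fix $t_0\in[0,\tau/(J+1)]$ and put $t_j=t_0+j\tau/(J+1)$. The points $\gamma(t_j)$ lie within $8\tau^2$ of the progression with

$$u=\gamma(t_0),\qquad v=\gamma'(t_0)\,\tau/(J+1).$$

This progression is admissible, because $\eta/2\le|\gamma'(t_0)|\le16$. Hence the points lie within $10\tau^2$ of a progression in the net.

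By the first two statements, passing to the net changes each value of $g$ by at most $C\tau\sqrt J\le\sqrt\alpha/8$, for small $c_1$. So two of the values $g(\gamma(t_j))$ differ by at least $\sqrt\alpha/4$. For every constant $z$, it follows that

$$\sum_j(g(\gamma(t_j))-z)^2\ge\alpha/32.$$

Integrating over $t_0$ gives

$$\operatorname{sd}_\tau(y_{\rm com})^2\ge\frac{\alpha}{64J}=\frac{\tau^2}{256c_1}\ge900\tau^2 .$$

By Theorem 4(i) and Markov's inequality, $\mathcal E\cap\{\|y_{\rm com}\|_\tau>10\}$ has probability below $0.02$. With probability at least $0.9$, (7) thus gives $\|F-y_{\rm com}\|_\tau\ge4\tau$. By (6), the test error is at least $\tau^2\ge\Lambda^{-C\ell}$. ∎

### 4.5 Proof of Theorem 1(b)

Apply Theorem 4 with $\varepsilon/20$ in place of $\varepsilon$, and with $r=\lfloor\varepsilon k/(144\ell p)\rfloor\ge2$. Then $12m/k\le\varepsilon/4$ and

$$1/\eta\le(k\log B)^{C\ell}B^{C\ell^2p/(\varepsilon k)}.$$

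By Markov's inequality, $\max_i|\zeta_i|\le k$ with probability at least $1-\varepsilon/24$.

Put $\beta=k^{-6}$. For a unit vector $v$, call $i$ *isolated* if $|\zeta_i\cdot v|$ is at distance at least $\beta$ from $0$ and from every other $|\zeta_j\cdot v|$. We claim that, with probability at least $1-\varepsilon/12$, every unit vector has at most $12m$ non-isolated indices.

Fix $v$. Call $i$ a *collision* if $|\zeta_i\cdot v|$ is within $3\beta$ of $0$ or of an earlier value. Given the earlier values, this has probability at most $6k\beta$. So $4m$ collisions occur with probability at most $(6k^2\beta)^{4m}$.

Take a $\beta/k$-net of the sphere, of size at most $(3k/\beta)^{2m}$. The union bound over it is $(108/k)^{2m}\le\varepsilon/24$. Each collision is within $3\beta$ of at most two non-collisions. Thus, at a net point, all but $12m$ indices are isolated at scale $3\beta$. Passing from the net to the sphere moves each value by at most $\beta$, which proves the claim.

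Take $\tau=T^{-2/3}$. Replacing $\gamma$ by its tangent line changes $y_{\rm sin}$ on $[0,\tau]$ by at most $Ck^{3/2}T^{-1/3}$. On the tangent line,

$$y_{\rm sin}=k^{-1/2}\sum_i\sqrt2\sin(\varphi_i+\nu_it),\qquad\nu_i=T\zeta_i\cdot\gamma'(0).$$

For an index isolated with respect to $\gamma'(0)/|\gamma'(0)|$, both $|\nu_i|$ and every $|\nu_i\pm\nu_j|$, $j\neq i$, are at least $T\eta\beta$. Its summand therefore has unit norm and is orthogonal to the constants and to every other summand, up to errors $O(1/(T\eta\beta\tau))$. The variance on the tangent line is consequently at least

$$1-\frac{12m}k-\frac{Ck^7}{\eta T^{1/3}} .$$

Use (7) with $\|y_{\rm sin}\|_\tau\le\sqrt{2k}$. The hypothesis on $T$ makes all the $T$-dependent errors together smaller than $\varepsilon/4$. So $\|F-y_{\rm sin}\|_\tau^2\ge1-\varepsilon/2$ with probability at least $1-\varepsilon/20-\varepsilon/12$. Now (6) gives the result. ∎

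## Supplementary Information

### S1 The Equations of State: Proof of Theorem 2

**Existence.** The functions $w\mapsto\operatorname{erf}(w\cdot x_\mu)$ are linearly independent. To see this, restrict to a line on which the $|w\cdot x_\mu|$ are distinct and nonzero. All odd Taylor coefficients of erf are nonzero, so a Vandermonde determinant applies.

Hence $Q^{(2)}\succ0$ when $\Sigma\succ0$. Similarly, $Q^{(l+1)}\succ0$ when $K^{(l)}\succ0$. All terms of $\mathcal F$ are nonnegative. On a sublevel set, the first term confines $\Sigma$ to a compact set of positive definite matrices. The second then does the same for $K^{(2)}$, and so on. A minimizer therefore exists, and it satisfies (1).

**Bounds for every solution.** Put $\tilde A^{(l)}=N_l\sigma_l^2A^{(l)}/N_{l-1}$. Let $a_l$ be the sum of the absolute values of its entries. Since $|\boldsymbol\delta|\le|\boldsymbol y|/\sigma^2$, we have $a_L\le H^C$ and $\sigma_L^2|\boldsymbol\delta|\le H^C$.

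Let $U(h)=\operatorname{erf}(h)^{\mathsf T}\tilde A^{(l+1)}\operatorname{erf}(h)$, with $h\sim\mathcal N(0,K^{(l)})$. Gaussian integration by parts gives

$$M^{(l)}=\tfrac12\mathbb E\nabla^2U(h),\qquad\operatorname{Tr}(M^{(l)}K^{(l)})=\tfrac12\mathbb E\,h\cdot\nabla U(h).$$

The first two derivatives of erf are bounded, and so is $z\operatorname{erf}'(z)$. Thus $\|M^{(l)}\|$ and $|\operatorname{Tr}M^{(l)}K^{(l)}|$ are at most $Ca_{l+1}$, whatever the size of $K^{(l)}$.

For $2\le l<L$, multiply (1) by $K^{(l)}$ and take the trace:

$$\operatorname{Tr}([Q^{(l)}]^{-1}K^{(l)})\le n+Ca_{l+1}.$$

Since $\|Q^{(l)}\|\le n\sigma_l^2$, we get $\|K^{(l)}\|\le H^C(1+a_{l+1})$. The same argument bounds $\Sigma$. Substituting (1) into the definition of $A^{(l)}$ gives

$$A^{(l)}=M^{(l)}-M^{(l)}K^{(l)}M^{(l)}.\tag{8}$$

Therefore $\|A^{(l)}\|$ and $a_l$ are at most $H^C(1+a_{l+1})^3$. Backward induction bounds all these matrices by $H^{C3^L}$.

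**Test points.** In [1], a test point is added as a training point with infinite noise variance. Its row and column in $A^{(L)}$ then vanish. By the formula for $M^{(l)}$ and by (8), they vanish in every $M^{(l)}$ and $A^{(l)}$.

The identity $Q-K=QMK$ shows that the training blocks solve the original EoS. The identity $K=Q-QAQ$ gives (2). The kernel in (2) is positive semidefinite at all inputs, being the sum of the two such kernels

$$Q(x,x')-q(x)^{\mathsf T}Q^{-1}q(x')\qquad\text{and}\qquad q(x)^{\mathsf T}Q^{-1}KQ^{-1}q(x').$$

**The machine.** We have $\operatorname{erf}(z)=\mathbb E\operatorname{sign}(z+\xi/\sqrt2)$. Hence $\operatorname{erf}(z)=\mathbb E\psi(z+\xi/B)$ for some $|\psi|\le1$. Take $\Psi_\mu(z,z')=\psi(z)\psi(z')$. Then (2) is a Gaussian machine with the stated parameters.

Part (a) is now Theorem 1(a). For (b), suppose $H\le T^{c_Lk}$ with $c_L$ small. The threshold in Theorem 1(b), at $\varepsilon=1/2$, is then at most $(k^2\log T)^{C_L}\sqrt T$. This is at most $T$ once $T$ exceeds a sufficiently large power of $k$. ∎

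### S2 The Exact Equilibrium: Proof of Theorem 3(a)

Here $x$ includes its constant coordinate. Let $\mathcal L_n$ be the mean squared training error. In the scaling (3), $d\pi\propto e^{-N\Theta\mathcal L_n/2}d\pi_0$.

Either teacher is within squared $L^2$ distance $\varepsilon$ of a function

$$y_1(x)=\sum_{i\le I}c_i\operatorname{sign}(v_i\cdot x),\qquad|c_i|,|v_i|\le I\le(kT/\varepsilon)^C.\tag{9}$$

Each $v_i$ is one of the teacher directions together with a bias. For $y_{\rm sin}$, truncate each sine and approximate it by a step function.

We also use an elementary estimate. If $Y$ has density at most $a$ and $\mathbb EY'^2\le2$, then

$$\mathbb E|\operatorname{erf}(\lambda Y+Y')-\operatorname{sign}Y|\le C(1+a)\lambda^{-1/2}.\tag{10}$$

To prove it, separate the events $|Y|\le\lambda^{-1/2}$ and $|Y'|\ge\sqrt\lambda/2$.

**Training error.** Divide each hidden layer into $I$ groups of size at least $N/(2I)$. Define a measure $\nu$ by shifting the means of the prior as follows.

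- A first-layer neuron in group $i$ has mean weight $\lambda v_i$.
- A later neuron in group $i$ receives $\lambda$ times the average of group $i$ in the preceding layer.
- The readout receives $c_i$ times the average of group $i$.

Then $D_{\rm KL}(\nu\|\pi_0)\le C_LNd\lambda^2I^4$.

Let $e_l$ be the largest expected absolute difference between an activation in group $i$ of layer $l$ and $\operatorname{sign}(v_i\cdot x)$. By (10), $e_1\le C\lambda^{-1/2}$. A group average is within $1/2$ of that sign with probability at least $1-2e_l$. The unshifted weights add noise of variance at most $1$. Hence $e_{l+1}\le4e_l+C/\lambda$.

With $\lambda=(I/\varepsilon)^{C_L}$, we get $\mathbb E_\nu\mathbb E_x(f-y)^2\le C\varepsilon$. The Gibbs variational principle gives

$$\mathbb E\,\mathbb E_\pi\mathcal L_n\le\mathbb E_\nu\mathbb E_x(f-y)^2+\frac{2D_{\rm KL}(\nu\|\pi_0)}{N\Theta}\le C\varepsilon.\tag{11}$$

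**Lemma 5.** *Let $\varrho$ be a probability measure on finitely many inputs. Let $P\ge2$ and $N\ge(dP/\varepsilon)^{C_L}$. There is a set $\mathcal H$ of functions bounded by $3\sqrt P$, with $\log|\mathcal H|\le(dP/\varepsilon)^{C_L}$, such that*

$$\pi_0\big(\operatorname{dist}_{L^2(\varrho)}(f,\mathcal H)>\varepsilon\big)\le C_Le^{-NP}.$$

*Proof.* Consider positive semidefinite kernels with diagonal at most $1$. They act on $L^2(\varrho)$ with trace at most $1$. Equip kernels with the Hilbert norm

$$\|Q\|_*^2=\|Q\|_{\rm HS}^2+\|\operatorname{diag}Q\|_{L^2(\varrho)}^2 .$$

The map $\Xi(h)=\operatorname{erf}(h)\otimes\operatorname{erf}(h)$ is bounded and $C$-Lipschitz from $L^2(\varrho)$ to this norm. A layer with pre-activations $h_j$ has kernel $N^{-1}\sum_j\Xi(h_j)$.

We build nets for these kernels one layer at a time. We use Maurey's lemma: if a bounded subset of a Hilbert space has a $\delta$-net of size $M$, its convex hull has a $C\delta$-net of size $M^{C/\delta^2}$.

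The functions $\operatorname{erf}(w\cdot x)$ have pseudo-dimension $O(d)$, so they have $\delta$-nets of size $(C/\delta)^{Cd}$. The first kernel therefore lies in a set with a $\delta$-net of log-size $Cd\delta^{-3}$.

Suppose the current kernel $Q$ is within $\delta^3$ of a net point $Q_0$, and $N\ge\delta^{-2}$. Put

$$U=Q(Q+\delta^2)^{-1/2},\qquad R=Q-U^2\preceq\delta^2I,$$

and define $U_0,R_0$ from $Q_0$. The next pre-activations are $Ug_j+R^{1/2}g_j'$, with independent standard Gaussians $g_j,g_j'$.

Let $\Pi_0$ project on the eigenvalues of $Q_0$ above $\delta^4$. Its rank is at most $\delta^{-4}$. A Lipschitz function of a symmetric matrix has the same Lipschitz constant in Hilbert–Schmidt norm. Hence $\|U-U_0\|_{\rm HS}\le\delta^2$, and

$$\|U-\Pi_0U_0\|_{\rm HS}\le2\delta,\qquad\|R-R_0\|_*\le C\delta .$$

For the diagonal in the second estimate, $U^2-U_0^2$ has trace norm at most $2\delta^2$ and diagonal bounded by $1$.

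Write $\bar\Xi_R(h)=\mathbb E\,\Xi(h+R^{1/2}g')$. Outside an event of probability $3e^{-NP}$, Gaussian concentration gives three facts.

- The next kernel is within $C\delta\sqrt P$ of $N^{-1}\sum_j\bar\Xi_R(Ug_j)$, since it is $C\delta/\sqrt N$-Lipschitz in $(g_j')_j$.
- The root mean square of $\|(U-\Pi_0U_0)g_j\|$ is at most $C\delta\sqrt P$.
- The root mean square of $\|\Pi_0U_0g_j\|$ is at most $C\sqrt P$.

By Gaussian interpolation, $\|\bar\Xi_R(h)-\bar\Xi_{R_0}(h)\|_*\le C\|R-R_0\|_*$. At most a fraction $CP\delta^2$ of the vectors $\Pi_0U_0g_j$ have norm above $1/\delta$. The next kernel is thus within $CP\delta$ of the convex hull of

$$\{\bar\Xi_{R_0}(h):h\in\operatorname{range}\Pi_0,\ \|h\|\le1/\delta\}.$$

This hull has a $C\delta$-net of log-size $C\delta^{-7}$. So a net of mesh $\delta^3$ at one layer gives a net of mesh $CP\delta$ at the next, and its log-size increases by $C\delta^{-7}$.

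Given the last kernel $Q$, the output is $f\sim\mathcal N(0,Q/N)$. Outside an event of probability $2e^{-NP}$,

$$\|(I-\Pi_0)f\|\le N^{-1/2}+C\sqrt{P\delta^3},\qquad\sup|f|\le\sqrt N|w^{(L)}|\le3\sqrt P.$$

Cover the ball of radius $3\sqrt P$ in the range of each $\Pi_0$, and clip the resulting functions at $3\sqrt P$. Choosing the meshes from the last layer backwards makes each one a power of $\varepsilon/P$. ∎

**Test error.** We have $\mathbb E_{\pi_0}\mathcal L_n\le2k+1$. Jensen's inequality therefore gives $d\pi/d\pi_0\le e^{NP/4}$, with $P=2\Theta(2k+1)$.

Draw a second sample of size $n$, with mean squared error $\mathcal L_n'$. Apply Lemma 5 to the empirical measure of all $2n$ inputs. By Cauchy–Schwarz, the exceptional event contributes at most $C_Lke^{-NP/4}$ to $\mathbb E_\pi\mathcal L_n'$. Outside it,

$$\mathcal L_n'(f)\le4\mathcal L_n(f)+12\varepsilon^2+2\max_{h\in\mathcal H}|\mathcal L_n'(h)-\mathcal L_n(h)| .$$

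The set $\mathcal H$ is unchanged by exchanging points between the two samples. Symmetrization and Hoeffding's inequality bound the expected maximum by $CP\sqrt{\log(2|\mathcal H|)/n}\le\varepsilon$.

Together with (11), this bounds the expected test error of a posterior sample by $C\varepsilon$. Jensen's inequality gives the same bound for the posterior mean. Rescaling $\varepsilon$ completes the proof. ∎

### S3 Few Features: Proof of Theorem 3(b)

For $w\sim\mathcal N(0,\Sigma)$ and $a\in L^2$, write $f_a(x)=\mathbb E[a(w)\operatorname{erf}(w\cdot x)]$. The variational form of ridge regression gives

$$\frac{2\mathcal F}N=2D_{\rm KL}(\Sigma\|I/N_0)+\min_a\big[\|a\|^2+\Theta\mathcal L_n(f_a)\big]+\frac1N\log\det\Big(I+\frac\Theta nG(K^{(1)})\Big).$$

The minimizing $f_a$ is the predictor $F$. The last term lies in $[0,\Theta/N]$.

Let $V$ be the span of the vectors $v_i$ in (9). Its dimension is at most $k+1$. As a trial covariance, take $\Sigma_0=I/N_0+\lambda^2\Pi_V$, where $\Pi_V$ projects on $V$. Then $w=\lambda g+w'$, with $g$ standard Gaussian in $V$ and $w'\sim\mathcal N(0,I/N_0)$.

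The event $E_i=\{|g-v_i/|v_i||\le1/\lambda\}$ has probability at least $(c/(\lambda k))^{k+1}$. Define

$$a_0(w)=\sum_ic_i\,\frac{\mathbb P(E_i\mid w)}{\mathbb P(E_i)}.$$

Apply (10) conditionally on each $E_i$, with $\lambda=(I/\varepsilon)^C$. This gives $\mathbb E_x(f_{a_0}-y)^2\le C\varepsilon$. Moreover,

$$2D_{\rm KL}(\Sigma_0\|I/N_0)+\|a_0\|^2\le d\,(kT/\varepsilon)^{Ck}\le\varepsilon\Theta.$$

Comparing a minimizer of $\mathcal F$ with $(\Sigma_0,a_0)$ yields $\mathbb E\mathcal L_n(F)\le C\varepsilon$.

Comparing with $a=0$ shows that the minimizing $a$ satisfies $\|a\|^2\le2k\Theta$. So $F$ lies in $\sqrt{2k\Theta}$ times the closed symmetric convex hull of the functions $\operatorname{erf}(w\cdot x)$. This hull has Rademacher complexity at most $C\sqrt{d/n}$. By contraction, the expected gap between test and training error is at most $Ck\Theta\sqrt{d/n}\le\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎
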